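# AN ELEMENTARY PROOF OF THE HIGH ORDER MAXIMAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Krener's high order maximal principle (HMP) under its original hypotheses. The data are smooth, the controls are piecewise smooth with values in an arbitrary set, and there are terminal equality constraints. Variations are made at times where the controls are smooth, and their lower derivatives vanish along an arc of the trajectory. Normality is not assumed. The multiplier is found by minimizing a continuous function on a cube. The proof uses no fixed point, open mapping, implicit function or separation theorem, and it does not require adding variations at a common point.

**1. Introduction.** The difficulty in the HMP, and our way around it, can be seen in a finite-dimensional problem. Suppose that $s=0$ minimizes $Y_0(s)$ subject to $Y_1(s)=\cdots=Y_m(s)=0$ and $s_1,\dots,s_N\ge 0$, where $Y=(Y_0,\dots,Y_m)$ has the form

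$$Y(s)=\sum_{i=1}^N s_i^{h_i}g_i(s) \tag{1.1}$$

with smooth $g_i$. We want a multiplier $\nu\ne0$ with $\nu_0\le0$ and $\nu g_i(0)\le 0$ for all $i$. The ordinary Lagrange rule says nothing about the indices with $h_i>1$. One can pass to the variables $r_i=s_i^{h_i}$, but then smoothness is lost. For instance,

$$s_1+s_1s_2+s_2^2=r_1+r_1\sqrt{r_2}+r_2$$

is differentiable at $r=0$ but is not Lipschitz near it. The customary tool for such maps is Brouwer's theorem.

The loss of smoothness, however, is confined to the faces $r_i=0$. Fix $0<\delta<1$ and consider the cube $\delta^2\varepsilon\le r_i\le\varepsilon$. On this cube $\partial Y/\partial r_i$ tends uniformly to $g_i(0)$ as $\varepsilon\to0$. The cube misses the minimum point, but a penalty argument on it still produces the multiplier. Moreover, control variations made at distinct times automatically give a map of the form (1.1). These two observations are the basis of this paper.

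The HMP, due to Krener [10], extends the Pontryagin maximum principle (PMP) to variations whose lower derivatives vanish. His proof uses five lemmas to bring variations to a common order and form their convex combinations. It concludes with a separation of cones and Brouwer's theorem, and the later account [3] refers back to it. Other classes of high order variations were studied by Knobloch [9], Bressan [5], Bianchini and Stefani [4] and Sussmann [14]. Separation together with a topological argument has remained the usual route to high order conditions with terminal constraints; see [13] and [12]. Its most economical form known to us is used for particular Lie bracket variations in [1] (see also [2]). There one reparametrizes by roots, applies a set separation theorem to finitely many variations at distinct times, and finishes by compactness. The topological work is inside the set separation theorem.

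Several of our ingredients are borrowed. The reduction to finitely many variations by compactness goes back to Dubovitskii and Milyutin, as does the device of letting an inserted control delay the remaining ones. Both are described by Dmitruk and Osmolovskii [7], whose proof of the PMP is the closest first order analogue of ours. The use of distinct times is standard, as in [1]. Obtaining a multiplier as a limit of normalized residuals of penalized problems is the method of McShane [11] and Clarke [6], and Frankowska [8] proved high order inverse mapping theorems by variational methods. Our contribution is to combine the factorization (1.1) with penalization away from the faces. We know of no earlier proof of the HMP along these lines.

The HMP is stated in § 2 and proved in § 3. Beyond calculus and compactness, the proof uses only the smooth dependence of solutions of differential equations on their initial data.

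**2. The high order maximal principle.** We keep the setting of [10]. The system is

$$\dot x=f(x,u),\qquad x(t^0)=x^0,\qquad u(t)\in\Omega, \tag{2.1}$$

where $f$ is $C^\infty$ and $\Omega\subseteq\mathbb R^l$ is arbitrary. The state $x=(x_0,\dots,x_n)$ includes the time $x_0=t$, so the zeroth component of $f$ is $1$. A control is *admissible* if it is piecewise $C^\infty$ with values in $\Omega$. The problem is to choose the control and the terminal time $t^e$ so as to

$$\text{minimize } y_0(x(t^e))\quad\text{subject to}\quad y_i(x(t^e))=0,\quad i=1,\dots,m. \tag{2.2}$$

A fixed terminal time can be imposed as one of the constraints.

Let $u^0$ be a reference control whose trajectory $x(t)$, $t^0\le t\le t^e$, meets the constraints, and put $x^e=x(t^e)$. We assume that $y=(y_0,\dots,y_m)$ is $C^\infty$ and that its components have linearly independent gradients at $x^e$. We call $u^0$ *minimal* if it solves (2.2) among the admissible trajectories that stay in some neighborhood of the reference curve and end in some neighborhood of $x^e$.

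For an admissible control $u^j$, let $\gamma^j(s)$ be the flow of the vector field $f(x,u^j(x_0))$. A *control variation* is a family of maps

$$\alpha(s)=\gamma^0(q_2(s))\,\gamma^k(p_k(s))\cdots\gamma^1(p_1(s))\,\gamma^0(q_1(s)), \tag{2.3}$$

where the $p_j$ and $q_j$ are polynomials vanishing at $0$, and $p_j(s)\ge0$ for small $s\ge0$. The $q_j$ may have either sign, and the total duration need not be zero. The variation has *order $h\ge1$* at $x(\bar t)$ if $u^0,\dots,u^k$ are $C^\infty$ near $\bar t$ and

$$\frac{d^j}{ds^j}\alpha(0)x(t)=0\quad\text{for } 1\le j<h \text{ and all } t\in[t^0,t^e]\text{ near }\bar t. \tag{2.4}$$

**The high order maximal principle** (Krener [10]). *If $u^0$ is minimal, then there are a row vector $\nu=(\nu_0,\dots,\nu_m)$ and a continuous, nowhere zero row vector $\lambda(t)$ on $[t^0,t^e]$ such that*

$$\dot\lambda(t)=-\lambda(t)\frac{\partial f}{\partial x}(x(t),u^0(t)), \tag{2.5}$$

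$$\lambda(t^e)=\nu\frac{\partial y}{\partial x}(x^e),\qquad \nu_0\le0, \tag{2.6}$$

$$\lambda(t)f(x(t),u)\le\lambda(t)f(x(t),u^0(t))=0\quad\text{for all }u\in\Omega, \tag{2.7}$$

*and, whenever $\alpha$ is a control variation of order $h$ at $x(t)$,*

$$\lambda(t)\frac{d^h}{ds^h}\alpha(0)x(t)\le0. \tag{2.8}$$

As in [10], conditions (2.5), (2.7) and (2.8) refer to times at which the controls involved are smooth. Since $\lambda$ is continuous, they pass to one-sided limits at the remaining times.

**3. Proof of the HMP.** We begin with the finite-dimensional problem. Norms are Euclidean, and $S$ denotes the compact set of row vectors $\nu\in\mathbb R^{m+1}$ with $|\nu|=1$ and $\nu_0\le0$.

LEMMA 3.1. *Let $Y=(Y_0,\dots,Y_m)$ be $C^\infty$ near $0\in\mathbb R^N$, with $Y(0)=0$, and let $h_1,\dots,h_N$ be positive integers. Suppose that in some neighborhood of $0$:*

(a) *for each $i$ and each fixed $s_{i+1},\dots,s_N$,*

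$$Y(0,\dots,0,s_i,s_{i+1},\dots,s_N)-Y(0,\dots,0,0,s_{i+1},\dots,s_N)=O(|s_i|^{h_i});$$

(b) *no $s$ with all $s_i>0$ satisfies $Y_0(s)<0$ and $Y_1(s)=\cdots=Y_m(s)=0$.*

*Then there is $\nu\in S$ such that $\nu\,\dfrac{\partial^{h_i}Y}{\partial s_i^{h_i}}(0)\le0$ for $i=1,\dots,N$.*

*Proof.* By Taylor's formula with integral remainder, the difference in (a) equals $s_i^{h_i}g_i(s)$, where $g_i$ is smooth and

$$w_i:=g_i(0)=\frac1{h_i!}\frac{\partial^{h_i}Y}{\partial s_i^{h_i}}(0).$$

The differences telescope, so (1.1) holds. Put $w_0=(1,0,\dots,0)^T$. We must find a unit vector $\nu$ with $\nu w_i\le0$ for $i=0,\dots,N$.

Let $C=N+2+\sum_{i=0}^N|w_i|$, fix $0<\delta<1/C$, and let $Q=[\delta^2,1]^{N+1}$. For small $\varepsilon>0$ and $c=(c_0,\dots,c_N)\in Q$, set $s_i=(\varepsilon c_i)^{1/h_i}$ for $1\le i\le N$, and

$$G(c)=c_0w_0+\frac{Y(s)}{\varepsilon}=c_0w_0+\sum_{i=1}^Nc_i\,g_i(s).$$

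By (b), $G$ has no zero on $Q$. As $\varepsilon\to0$, both $s_i$ and $ds_i/dc_i=s_i/(h_ic_i)$ tend to zero uniformly on $Q$. We can therefore fix $\varepsilon$ so small that on $Q$

$$\Bigl|G(c)-\sum_{i=0}^Nc_iw_i\Bigr|\le\delta^2,\qquad \Bigl|\frac{\partial G}{\partial c_i}(c)-w_i\Bigr|\le\delta\quad(0\le i\le N). \tag{3.1}$$

Let $c^*$ minimize over $Q$ the smooth function

$$P(c)=|G(c)|+\delta\sum_{i=0}^Nc_i .$$

The first inequality of (3.1) gives

$$\delta c_i^*\le P(c^*)\le P(\delta^2,\dots,\delta^2)\le C\delta^2<\delta .$$

Thus each $c_i^*$ is less than $1$ and can be increased within $Q$, so $(\partial P/\partial c_i)(c^*)\ge0$. In terms of the unit vector $\nu^\delta=-G(c^*)^T/|G(c^*)|$, this says $\nu^\delta(\partial G/\partial c_i)(c^*)\le\delta$. By (3.1),

$$\nu^\delta w_i\le2\delta,\qquad i=0,\dots,N.$$

Any limit point of $\nu^\delta$ as $\delta\to0$ is the required vector. Q.E.D.

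We return to the control system. Let $\Phi^j(b,a)z$ be the value at $\tau=b$ of the solution of

$$\frac{d\xi}{d\tau}=f(\xi,u^j(\tau)),\qquad \xi(a)=z.$$

This is smooth in $z$, and jointly smooth in $(b,a,z)$ while $a$ and $b$ stay in an interval where $u^j$ is smooth. If $z_0=a$, it equals $\gamma^j(b-a)z$. We also allow $z_0\neq a$. Whenever $a\le b$, the point $\Phi^j(b,a)z$ is reached from $z$ by an admissible control, namely a time translate of $u^j|_{[a,b]}$.

For $\nu\in S$ define

$$\lambda_\nu(t)=\nu\,\frac{\partial}{\partial z}\,y\bigl(\Phi^0(t^e,t)z\bigr)\Big|_{z=x(t)}. \tag{3.2}$$

By the variational equation, $\lambda_\nu$ is the solution of (2.5) and (2.6). It is continuous in $(\nu,t)$. It is nowhere zero, because (2.5) is linear and the gradients of the $y_i$ at $x^e$ are independent. It remains to choose $\nu$, which we first do for finitely many variations at distinct times.

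LEMMA 3.2. *Let $u^0$ be minimal, let $t^0<t^1<\cdots<t^N<t^e$, and let $\alpha^i$ be a control variation of order $h_i$ at $x(t^i)$. Then there is $\nu\in S$ such that*

$$\lambda_\nu(t^i)\frac{d^{h_i}}{ds^{h_i}}\alpha^i(0)x(t^i)\le0,\qquad i=1,\dots,N.$$

*Proof.* Consider first one variation (2.3), of order $h$ at $x(t)$. Suppressing the argument $s$, put $\theta_j=t+q_1+p_1+\cdots+p_j$ for $0\le j\le k$, and

$$\beta(s)=\Phi^0(t,t-q_2)\,\Phi^k(\theta_k,\theta_{k-1})\cdots\Phi^1(\theta_1,\theta_0)\,\Phi^0(\theta_0,t).$$

Then $\beta(s)z$ is smooth near $(s,z)=(0,x(t))$, and $\beta(0)$ is the identity.

The point $\alpha(s)x(t)$ is given by the same product applied to $x(t)$, except that its leftmost factor is $\Phi^0(t+\rho,t+\rho-q_2)$, where $\rho=\theta_k+q_2-t$. This $\rho$ is the time component of $\alpha(s)x(t)-x(t)$, so $\rho=O(|s|^h)$ by (2.4). The difference of the two leftmost factors is smooth in $(\rho,q_2,z)$ and vanishes when $\rho=0$ or $q_2=0$. It is therefore $O(|\rho q_2|)=O(|s|^{h+1})$, and hence

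$$\beta(s)x(t)=x(t)+\frac{s^h}{h!}\,\frac{d^h}{ds^h}\alpha(0)x(t)+O(|s|^{h+1}). \tag{3.3}$$

Now form $\beta^i$ from $\alpha^i$ at $t^i$ in this way, and for $s$ near $0\in\mathbb R^N$ let

$$E(s)=\Phi^0(t^e,t^N)\,\beta^N(s_N)\cdots\Phi^0(t^2,t^1)\,\beta^1(s_1)\,\Phi^0(t^1,t^0)\,x^0,$$

$$Y(s)=y(E(s))-y(x^e).$$

The map $Y$ is smooth and $Y(0)=0$. We check the hypotheses of Lemma 3.1.

If $s_1=\cdots=s_{i-1}=0$, then $\beta^i(s_i)$ acts on the point $x(t^i)$, and it is followed by a smooth map that does not depend on $s_i$. So (3.3) gives (a). If the later parameters are zero as well, (3.2) and (3.3) give

$$\nu\frac{\partial^{h_i}Y}{\partial s_i^{h_i}}(0)=\lambda_\nu(t^i)\frac{d^{h_i}}{ds^{h_i}}\alpha^i(0)x(t^i). \tag{3.4}$$

For (b), let the $s_i\ge0$ be small, and write $t^{N+1}=t^e$. Each factor $\Phi^0(t^{i+1},t^i)$ in $E$ merges with the adjoining outer factors of the $\beta$'s into a single $\Phi^0(b,a)$. Here $a$ is near $t^i$ and $b$ is near $t^{i+1}$, so $a<b$. All other factors run forward in time because $p_j\ge0$. Thus $E(s)$ is the endpoint of an admissible trajectory, which tends to the reference trajectory as $s\to0$. Minimality gives (b).

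The result follows from Lemma 3.1 and (3.4). Q.E.D.

THEOREM 3.3 (HMP). *In the setting of § 2, if $u^0$ is minimal, then $\lambda_\nu$ satisfies (2.5)–(2.8) for some $\nu\in S$.*

*Proof.* Suppose that for every $\nu\in S$ some variation violates (2.8). The set of $\nu$ for which a given variation does so at a given time is open. By compactness there are finitely many variations $\alpha^i$, of orders $h_i$ at points $x(t^i)$, such that

$$\max_{1\le i\le N}\ \lambda_\nu(t^i)\frac{d^{h_i}}{ds^{h_i}}\alpha^i(0)x(t^i)>0\quad\text{for all }\nu\in S. \tag{3.5}$$

The left side is continuous in $(\nu,t^1,\dots,t^N)$ near the chosen times, and $S$ is compact. Hence (3.5) survives small changes of the $t^i$. By (2.4), so do the orders. We may therefore take the $t^i$ distinct and interior to $[t^0,t^e]$. After renumbering, (3.5) contradicts Lemma 3.2.

So some $\lambda=\lambda_\nu$ satisfies (2.8) for all variations, and we have seen that it satisfies (2.5) and (2.6). Finally, let $u\in\Omega$ and let $u^0$ be smooth near $t$. Apply (2.8) with $h=1$ to $\gamma^1(s)$, where $u^1\equiv u$, and to $\gamma^0(-s)$. This gives

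$$\lambda(t)f(x(t),u)\le0\le\lambda(t)f(x(t),u^0(t)).$$

Taking $u=u^0(t)$ shows that the right side is zero, which proves (2.7). Q.E.D.

*Remark 1.* The proof applies unchanged when the state space is a manifold, as allowed in [10]. States are subtracted only in a chart about a single point $x(t^i)$, and Lemma 3.1 concerns only the values of $y$.

*Remark 2.* The extension to a partly free initial point, mentioned in [10], also follows. Let that point range over a smooth family $z(\sigma)$, $\sigma\in\mathbb R^d$, with $z(0)=x^0$. In $E$, replace $x^0$ by $z(\sigma^+-\sigma^-)$, and list the $2d$ new parameters first, each with order $1$. The multiplier of Lemma 3.2 then also satisfies $\lambda_\nu(t^0)(\partial z/\partial\sigma)(0)=0$. In Theorem 3.3, replace $S$ by its compact subset on which this transversality condition holds.

**4. Conclusion.** We have proved the HMP as stated in [10], with one adjoint variable for all variations of all orders. The equalization of orders and the addition of variations are replaced by a small shift of times and a telescoping sum. The separation of cones and the fixed point argument are replaced by a minimization on a cube.

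The argument depends on the variations being smooth in their parameter, as Krener's are. We make no claim for the wider classes of merely continuous variations that the topological methods can treat. The construction of the particular variations that lead from the HMP to the generalized Legendre–Clebsch conditions [10, §§ 4–6] is a separate matter and is not addressed here.
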